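\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dP}{\partial^{\sharp}}
\newcommand{\dC}{\overline{\partial}}
\newcommand{\cco}{\overline{\rm co}\,}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{For Almost Every Tilt, the Multiplier Formula for Marginal Functions\\ of Qualified Convex Programs Is Exact at All Parameters}
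\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The paper studies marginal functions of programs that are convex in the decision variable and $C^1$ in the parameter, in separable Banach spaces or their duals and under compactness assumptions. The parameter gradients of the Lagrangian at primal-dual solutions give classical upper estimates of subdifferentials, and these can be strict even for linear programs. We prove that a linear tilt of the cost removes the gap. For every tilt outside a countable union of Lipschitz hypersurfaces, and simultaneously at all parameters satisfying a Slater-type condition, the Lagrangian gradients are exactly the vectors that arise as limits of gradients in every smoothing of the marginal function. Their closed convex hull is therefore the Clarke subdifferential. No uniqueness, calmness, or definability is assumed, and the description of the exceptional set is sharp. For parameter spaces with separable dual, we also obtain a lower estimate of the limiting subdifferential without any qualification condition. A Baire category counterpart covers nonsmooth finite-dimensional data with Lipschitzian optimal values. Applications concern subdifferential calculus and bilevel programming.\\[1ex]
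{\bf Keywords}: Variational analysis, marginal functions, Lagrange multipliers, tilt perturbations, derivate containers, bilevel programming
\end{abstract}

\section{Introduction}

The subject of this paper is the {\em optimal value/marginal function}
\begin{equation}\label{mu}
\mu(x):=\inf\big\{\ph(x,y)\;\big|\;y\in G(x)\big\}
\end{equation}
of a problem that is convex in the decision variable $y$, but not jointly in $(x,y)$. Examples are linear, conic, and semi-infinite programs whose coefficients depend on $x$. Let $M(x)$ be the solution set, $L$ the Lagrangian, and $\Lambda(x)$ the set of multipliers. The sensitivity information carried by primal-dual solutions is the set
\begin{equation}\label{S}
S(x):=\big\{\nabla_xL(x,y,\lambda)\;\big|\;y\in M(x),\ \lambda\in\Lambda(x)\big\}.
\end{equation}
For smooth finite-dimensional programs under Slater's condition, this is the union over $y\in M(x)$ of the coderivative expressions $\nabla_x\ph(x,y)+\widehat D^*G(x,y)(\nabla_y\ph(x,y))$ used in \cite{HLM,MNY}.

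Under standard assumptions, the limiting and Clarke subdifferentials obey the {\em upper estimates}
\begin{equation}\label{upper}
\partial\mu(x)\subset S(x),\qquad \dC\mu(x)\subset\cco S(x);
\end{equation}
see Gauvin and Dubeau \cite{GD} and \cite{Mor,MNY,RW}, and \cite{BY,MY} for recent directional versions. To know that a computed element of $S(x)$ really is a subgradient, one needs {\em lower estimates}. These are available under joint convexity, or when the primal or the dual solution is unique; see, e.g., \cite{GD,RDA,RW}. Mordukhovich, Nam, and Yen \cite{MNY} obtain them when $M$ has an upper Lipschitzian selection. Hai, Lara, and Mordukhovich \cite{HLM}, whose paper is our starting point, study lower estimates in their own right and derive them also from nearly-isolated calmness of $G$.

Without such assumptions, lower estimates fail in elementary cases. The linear program
\[
\text{minimize } y_2\ \text{ subject to }\ x(y_1-1)\le y_2,\quad x(y_1+1)\le y_2,\quad y\in[-1,1]^2
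\]
satisfies Slater's condition and has $\mu\equiv0$, while $S(0)=[-2,2]$. The envelope theorems of Milgrom and Segal \cite{MS} justify \eqref{S} at almost every parameter. Bolte, Pauwels, and Traor\'e \cite{BPT} prove for definable programs that the multiplier formula yields a conservative field, and they point out that it can contain vectors that are not Clarke subgradients. Neither result identifies the subdifferential at the kinks of $\mu$.

We show that an arbitrarily small random tilt of the cost removes the defect at all parameters at once. Let $\mu_v$ and $S_v$ correspond to the cost $\ph(x,y)+\la v,y\ra$. Call $x^*$ a {\em persistent subgradient} of $f$ at $x$, and write $x^*\in\dP f(x)$, if every equi-Lipschitzian sequence of smooth functions $h_k$ converging uniformly to $f$ near $x$ has points $x_k\to x$ with $\nabla h_k(x_k)\to x^*$. Our main result, Theorem~\ref{main}, assumes the convexity, $C^1$, and compactness conditions of Section~\ref{sec2}. It states that for every $v$ outside countably many Lipschitz hypersurfaces,
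\begin{equation}\label{exact}
\dP\mu_v(x)=S_v(x)\qquad\text{and}\qquad\dC\mu_v(x)=\cco S_v(x)
\end{equation}
{\em at every parameter $x$ satisfying a Slater-type condition}. In particular, this holds with probability one for any nondegenerate Gaussian tilt. The second formula says that the Gauvin--Dubeau estimate is an equality. The first one is finer: the generally nonconvex set $S_v(x)$ is determined by the function $\mu_v$ alone. Neither the regular nor the limiting subdifferential can replace $\dP$ there.

The order of quantifiers is essential. For one fixed $x$, almost every tilt makes the solution unique, and then there is little to prove. As $x$ varies, however, primal and dual solutions can be simultaneously nonunique at some parameter for {\em every} tilt. Sard's theorem is not available either, since the data are only $C^1$ and the parameter space may be infinite-dimensional. Our proof combines the contingent cones of sets of tilts with a descent map that depends continuously on the tilt, to which we apply Brouwer's theorem.

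Section~\ref{sec2} introduces persistent subgradients, the exceptional sets, and the class of programs. Section~\ref{sec3} contains the upper estimates and a lower estimate for limiting subgradients that needs no qualification condition. Section~\ref{sec4} proves \eqref{exact} and a category version for nonsmooth data, followed by examples on sharpness. Sections~\ref{sec5} and~\ref{sec6} give applications to calculus and to bilevel programming, and Section~\ref{sec7} concludes.

\section{Preliminaries and Basic Definitions}\label{sec2}

Throughout, $X$, $V$, and $Z$ are separable Banach spaces. Dual spaces carry their weak$^*$ topologies, which are metrizable on bounded sets. Convergence, continuity, compactness, and the closed convex hull $\cco$ in dual spaces refer to these topologies. The symbol $\B_r$ denotes the closed ball of radius $r$ about the origin, $|\cdot|$ is the Euclidean norm, and $\ext$ stands for the set of extreme points.

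For a lower semicontinuous (l.s.c.) function $f$, let $\widehat\partial f$ be the regular/Fr\'echet subdifferential. The limiting subdifferential $\partial f(x)$ consists of the limits of sequences $x_k^*\in\widehat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$; see \cite{Mor}. For locally Lipschitzian $f$, we write $f^\circ(x;d)$ and $\dC f(x)$ for Clarke's directional derivative and subdifferential \cite{Cl}.

A function on an open subset of $X$ is called {\em smooth} if it is G\^ateaux differentiable with a bounded, norm-to-weak$^*$ continuous derivative. Its restrictions to finite-dimensional affine subspaces are then $C^1$.

\begin{definition}[\bf persistent subgradients]
Let $f$ be Lipschitzian around $x$. A {\em smoothing} of $f$ around $x$ is a sequence of smooth functions $h_k$ on a common neighborhood of $x$ that have uniformly bounded derivatives and converge uniformly to $f$ there. The set $\dP f(x)$ consists of all $x^*\in X^*$ such that every smoothing admits points $x_k\to x$ with $\nabla h_k(x_k)\to x^*$.
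\end{definition}

Differentiation through smooth approximations is due to Warga \cite{Wa}, and $\dP f(x)$ is essentially the common part of all his derivate containers. The first inclusion in (ii) below is a form of a known property of these containers; see \cite[Section~2.5]{Mor}. A related object, defined by sheaf theory, is Vichery's homological subdifferential \cite{Vi}.

Fix a countable base of open balls of $X$ and a dense sequence $\{\xi_i\}$ in its unit ball. Define $J_n\colon\R^n\to X$ by $J_nd:=\sum_{i\le n}d_i\xi_i$. A {\em test} is a quadruple $(U,n,a,\sigma)$, where $U$ is a basic ball, $n\in\mathbb N$, $a\in\mathbb Q^n$, and $\sigma>0$ is rational. There are countably many tests. We say that $f$ {\em avoids} the test if it is a uniform limit on $U$ of smooth functions $h$ satisfying
\begin{equation}\label{avoid}
|J_n^*\nabla h(u)-a|\ge2\sigma\quad\text{for all }u\in U.
\end{equation}

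\begin{lemma}[\bf properties of persistent subgradients]\label{pers}
Let $f$ be Lipschitzian around $x$.
\begin{description}
\item[(i)] If $x^*\notin\dP f(x)$, then $f$ avoids a test with $x\in U$ and $|J_n^*x^*-a|<\sigma$.
\item[(ii)] We have $\partial f(x)\cup\big[-\partial(-f)(x)\big]\subset\dP f(x)\subset\dC f(x)$.
\end{description}
\end{lemma}

\begin{proof}
(i) Take a smoothing $\{h_k\}$ that excludes $x^*$. Suppose that, for each $n$ and all large $k$, some $u$ satisfies $\|u-x\|<1/n$ and $|J_n^*(\nabla h_k(u)-x^*)|<1/n$. A diagonal choice and the bound on the derivatives then give $x_k\to x$ with $\nabla h_k(x_k)\to x^*$, which is impossible. Hence, for some $n$ and infinitely many $k$, we have $|J_n^*(\nabla h_k(u)-x^*)|\ge1/n$ whenever $\|u-x\|<1/n$. Take $\sigma:=1/(3n)$, a small basic ball $U\ni x$, and a rational $a$ with $|J_n^*x^*-a|<\sigma$.

(ii) Suppose that $x^*\in\partial f(x)\setminus\dP f(x)$, and take a test from (i). There are $u\in U$ and $u^*\in\widehat\partial f(u)$ with $|J_n^*u^*-a|<\sigma$. The function
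\[
d\mapsto f(u+J_nd)-\la u^*,J_nd\ra+\sigma|d|
\]
has a strict local minimum at $0$. If $f$ is replaced by a sufficiently close smooth $h$, there is a local minimum nearby. At that point $|J_n^*(\nabla h-u^*)|\le\sigma$, contrary to \eqref{avoid}. Since $\dP(-f)=-\dP f$, the first inclusion follows.

For the second one, let $\tau_i$ be independent random variables with a common $C^\infty$ density supported in $[-1,1]$, and put $h_k(u):=\mathbb E f(u+k^{-1}\sum_i2^{-i}\tau_i\xi_i)$. These functions are equi-Lipschitzian near $x$ and have continuous derivatives along every $\xi_i$, so they form a smoothing. Their difference quotients are averages of those of $f$. Thus $\limsup_k\la\nabla h_k(x_k),d\ra\le f^\circ(x;d)$ whenever $x_k\to x$ and $d\in X$.
\end{proof}

\begin{definition}[\bf thin sets]
A {\em Lipschitz hypersurface} in $V$ is a set $\{u+\theta(u)w\mid u\in V_0\}$, where $V=V_0\oplus\R w$ with a closed hyperplane $V_0$, and $\theta\colon V_0\to\R$ is Lipschitzian. A set is {\em thin} if it is covered by countably many Lipschitz hypersurfaces.
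\end{definition}

Thin sets are meager and are null for every nondegenerate Gaussian measure. In $\R^m$ they have Hausdorff dimension at most $m-1$, and in $\R$ they are countable. Recall that the {\em contingent cone} $T(v;F)$ consists of those $w$ for which $v+t_kw_k\in F$ with some $t_k\downarrow0$ and $w_k\to w$. The next fact is classical; the same argument underlies Zaj\'{\i}\v{c}ek's theorem on monotone operators \cite{Za}.

\begin{lemma}[\bf points with a proper contingent cone]\label{cone}
For any $F\subset V$, the set $E(F):=\{v\in F\mid T(v;F)\ne V\}$ is thin.
\end{lemma}

\begin{proof}
Contingent cones are closed. So each $v\in E(F)$ admits a vector $w$ from a fixed countable dense set and a rational $\rho\in(0,\|w\|)$ such that $v+tw'\notin F$ whenever $0<t<\rho$ and $\|w'-w\|<\rho$. Split the points with given $(w,\rho)$ into countably many pieces of diameter less than $\rho(\|w\|-\rho)$, and write $V=V_0\oplus\R w$. If two points of one piece differ by $u+tw$ with $u\in V_0$, then $\|u\|\ge\rho|t|$. Each piece is therefore the graph of a Lipschitzian function on a subset of $V_0$, and this function extends to $V_0$.
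\end{proof}

We now describe the programs. Let $K\subset Y:=V^*$ be nonempty, convex, and compact, and let $D\subset Z^*$ be nonempty, convex, and closed. Given $\ph\colon X\times K\to\R$ and $g\colon X\times K\to Z$, put
\begin{equation}\label{model}
\begin{gathered}
L(x,y,\lambda):=\ph(x,y)+\la\lambda,g(x,y)\ra,\qquad\Phi(x,y):=\sup_{\lambda\in D}L(x,y,\lambda),\\
\mu_v(x):=\inf_{y\in K}\big\{\Phi(x,y)+\la v,y\ra\big\}.
\end{gathered}
\end{equation}
If $D$ is the positive dual of a closed convex cone $C\subset Z$, this is the tilted version of \eqref{mu} with $G(x)=\{y\in K\mid g(x,y)\in-C\}$. Bounded sets $D$ give max-type costs and zero-sum games. The following assumptions are in force whenever \eqref{model} is considered.
\begin{description}
\item[(A1)] For all $x\in X$ and $\lambda\in D$, the function $L(x,\cdot,\lambda)$ is convex and l.s.c.\ on $K$.
\item[(A2)] The mapping $(\ph,g)$ is Fr\'echet differentiable in $x$. At each $x$, its derivative is bounded in $y\in K$ and is norm continuous in $x$ uniformly in $y\in K$. The sets $g(x,K)$ are relatively norm compact in $Z$.
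\end{description}
In finite dimensions, (A2) holds as soon as $g$, $\nabla_x\ph$, and $\nabla_xg$ are continuous.

The minimax theorem \cite{Fan} applies to functions that are convex and l.s.c.\ on a compact convex set and concave in the other variable. It gives
\begin{equation}\label{dual}
\mu_v(x)=\sup_{\lambda\in D}\ \min_{y\in K}\big\{L(x,y,\lambda)+\la v,y\ra\big\},
\end{equation}
so $\mu_v$ is l.s.c. When $\mu_v(x)<\infty$, let $M_v(x)$ be the nonempty compact convex set of minimizers in \eqref{model}, and let $\Lambda_v(x)$ be the set of maximizers in \eqref{dual}. Their product is the set of saddle points of the tilted Lagrangian, which equals $\mu_v(x)$ there. Define $S_v(x)$ from these sets as in \eqref{S}.

Our qualification condition at a parameter $x$ is the following.
\begin{description}
\item[(Q)] There are $y_1,\dots,y_p\in K$ and $c,\rho>0$ such that $\min_j\la\lambda,g(x,y_j)\ra\le-c\|\lambda\|$ for all $\lambda\in D$ with $\|\lambda\|\ge\rho$.
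\end{description}
It is automatic for bounded $D$. For cone constraints it follows from Slater's condition $g(x,y_1)\in-{\rm int}\,C$. When $\dim Z<\infty$, it also follows from Robinson's condition $0\in{\rm int}\,[g(x,K)+C]$, which allows equality constraints.

\section{Estimates for Subgradients of Marginal Functions}\label{sec3}

Convexity at all nearby parameters restricts the dependence of $\nabla_xL$ on $y$.

\begin{lemma}[\bf Lagrangian gradients on solution sets]\label{affine}
Fix $x\in X$ and $\lambda\in D$, and put $\Theta(y):=\nabla_xL(x,y,\lambda)$.
\begin{description}
\item[(i)] If $y_k\to y$ in $K$ and $\limsup_kL(x,y_k,\lambda)\le L(x,y,\lambda)$, then $\Theta(y_k)\to\Theta(y)$.
\item[(ii)] If $\lambda\in\Lambda_v(x)$, then $\Theta$ is affine and continuous on $M_v(x)$.
\end{description}
\end{lemma}

\begin{proof}
By (A2), we have
\begin{equation}\label{taylor}
L(x+td,y,\lambda)=L(x,y,\lambda)+t\la\Theta(y),d\ra+o(t)\quad\text{as }t\downarrow0,
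\end{equation}
uniformly in $y\in K$ and in bounded $d$ and $\lambda$. In case (i), the lower semicontinuity of $L(x+td,\cdot,\lambda)$ gives $t\la\Theta(y),d\ra\le t\liminf_k\la\Theta(y_k),d\ra+o(t)$. Divide by $t$, let $t\downarrow0$, and use both $d$ and $-d$.

In case (ii), $L(x,\cdot,\lambda)=\mu_v(x)-\la v,\cdot\ra$ on $M_v(x)$, so continuity follows from (i). By \eqref{taylor}, $\la\Theta(\cdot),d\ra$ is a limit of convex functions on $M_v(x)$. The same is true for $-d$, so this function is affine.
\end{proof}

The next proposition holds for every tilt. Formula \eqref{gol} goes back to Gol'shtein \cite{Gol}; see also \cite[Theorem~4.24]{BS}. We include a proof under the present assumptions.

\begin{proposition}[\bf upper estimates]\label{up}
Let $v\in V$, and let {\rm(Q)} hold at $x$. Then $\mu_v(x)<\infty$, $\Lambda_v(x)\ne\emptyset$, and the following assertions hold.
\begin{description}
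\item[(i)] Replace $g$ by $g+z$ and regard the optimal value as a function on $X\times V\times Z$. This function is Lipschitzian around $(x,v,0)$, and its directional derivative there is
\begin{equation}\label{gol}
\mu'(d,w,z)=\min_{y\in M_v(x)}\ \max_{\lambda\in\Lambda_v(x)}\big\{\la\nabla_xL(x,y,\lambda),d\ra+\la w,y\ra+\la\lambda,z\ra\big\}.
\end{equation}
\item[(ii)] There is a smoothing $\{h_k\}$ of $\mu_v$ such that all cluster points of $\nabla h_k(x_k)$ lie in $S_v(x)$ whenever $x_k\to x$. Moreover, $\dP\mu_v(x)\subset S_v(x)$ and $\dC\mu_v(x)\subset\cco S_v(x)$.
\end{description}
\end{proposition}

\begin{proof}
The data $\ph+\la v,y\ra$ and $g+z$ satisfy (A1) and (A2), whether $(v,z)$ is fixed or is included in the parameter. It therefore suffices to treat $v=0$, $z=0$, and variations of $x$. We drop the index $v$.

{\em Step 1: reduction to bounded $D$.} For $u$ near $x$ and large $\|\lambda\|$, condition (Q) gives $\min_KL(u,\cdot,\lambda)\le{\rm const}-c\|\lambda\|/2$. For one fixed $\lambda\in D$, this minimum is bounded below near $x$. Hence there is $R$ such that, for $u$ near $x$, the supremum in \eqref{dual} is attained, and only at points with $\|\lambda\|<R$. If such a point maximizes an affine function on $D\cap\B_R$, it maximizes it on $D$. Replacing $D$ by $D\cap\B_R$ thus changes neither the values nor the saddle points near $x$. We assume from now on that $D$ is compact. Then $\mu$ is locally Lipschitzian by (A2).

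{\em Step 2: limits of saddle points.} Choose continuous strictly convex functions $r$ on $K$ and $s$ on $D$. For instance, take $r(y)=\sum_i2^{-i}\la v_i,y\ra^2$ with $\{v_i\}$ dense in the unit ball of $V$. For $\eps\ge0$, let $\mu^\eps(u)$ be the saddle value of $L(u,y,\lambda)+\eps r(y)-\eps s(\lambda)$.

Let $(u_k,\eps_k)\to(u,\eps)$. The corresponding saddle functions $\mathcal L_k$ converge to $\mathcal L$ uniformly on $K\times D$, so their values $\omega_k$ converge to $\omega$. Take saddle points $(y_k,\lambda_k)$ of $\mathcal L_k$ and pass to a subsequence with limit $(\hat y,\hat\lambda)$. For all $(y,\lambda)\in K\times D$,
\[
\limsup_k\mathcal L(y_k,\lambda)\le\omega\le\liminf_k\mathcal L(y,\lambda_k).
\]
Thus $(\hat y,\hat\lambda)$ is a saddle point of $\mathcal L$. Lemma~\ref{affine}(i) gives
\begin{equation}\label{conv1}
\nabla_xL(u,y_k,\lambda)\to\nabla_xL(u,\hat y,\lambda)\quad\text{for every dual solution $\lambda$ of }\mathcal L.
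\end{equation}
For each $d$, the set $\nabla_xg(u,K)d$ is relatively compact, because it is uniformly approximated by difference quotients of $g$. Hence $\la\lambda_k-\hat\lambda,\nabla_xg(u,y_k)d\ra\to0$, and
\begin{equation}\label{conv2}
\nabla_xL(u_k,y_k,\lambda_k)\to\nabla_xL(u,\hat y,\hat\lambda).
\end{equation}

{\em Step 3: directional derivatives.} Apply Step 2 with $\eps_k=\eps$ and $u_k=u+t_kd$, where $t_k\downarrow0$. For every saddle point $(y,\lambda)$ of $\mathcal L$,
\[
\mathcal L_k(y_k,\lambda)-\mathcal L(y_k,\lambda)\le\omega_k-\omega\le\mathcal L_k(y,\lambda_k)-\mathcal L(y,\lambda_k).
\]
By \eqref{taylor} and \eqref{conv1}, any limit $q$ of $(\omega_k-\omega)/t_k$ satisfies
\[
\la\nabla_xL(u,\hat y,\lambda),d\ra\le q\le\la\nabla_xL(u,y,\hat\lambda),d\ra
\]
for all such $(y,\lambda)$. So $q$ is the min-max of $\la\nabla_xL(u,\cdot,\cdot),d\ra$ over the saddle set of $\mathcal L$. For $\eps=0$ this proves (i).

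{\em Step 4: smoothing.} For $\eps>0$ the saddle point is unique. By Step 3 and \eqref{conv2}, $\mu^\eps$ is smooth near $x$, and its derivative is $\nabla_xL$ at the saddle point. Since $|\mu^\eps-\mu|=O(\eps)$ uniformly, $h_k:=\mu^{1/k}$ is a smoothing. It has the stated property by \eqref{conv2}, and so $\dP\mu(x)\subset S(x)$.

Finally, realize $\mu^\circ(x;d)$ as a limit of difference quotients with steps $t_k$. Apply the mean value theorem to $\mu^{\eps_k}$ with $\eps_k=t_k^2$. Then \eqref{conv2} gives $x^*\in S(x)$ with $\mu^\circ(x;d)=\la x^*,d\ra$, which proves the last inclusion.
\end{proof}

Our first lower estimate is a counterpart of \cite[Theorem~3.3(ii)]{HLM}. A tilt takes the place of the calmness and selection assumptions, and limiting subgradients take the place of regular ones. Condition (Q) is not needed, so $\mu_v$ may be discontinuous.

\begin{theorem}[\bf lower estimate without qualification conditions]\label{low}
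Assume {\rm(A1)}, {\rm(A2)}, and that $X^*$ is norm separable. There is a thin set $E\subset V$ such that, for all $v\notin E$ and all $x$ with $\mu_v(x)<\infty$,
\[
\big\{\nabla_xL(x,y,\lambda)\;\big|\;y\in\ext M_v(x),\ \lambda\in\Lambda_v(x)\big\}\subset\partial\mu_v(x).
\]
Consequently, $S_v(x)\subset\cco\partial\mu_v(x)$.
\end{theorem}

\begin{proof}
Given a test $(U,n,a,\sigma)$, $\alpha\in\mathbb Q$, and $\ell\in\mathbb N$, let $O$ be the set of tilts $v'$ for which there are $u\in U$ and $u^*\in\widehat\partial\mu_{v'}(u)$ with
\begin{equation}\label{O}
\mu_{v'}(u)<\alpha,\qquad\|u^*\|<4\ell,\qquad|J_n^*u^*-a|<3\sigma.
\end{equation}
Let $E$ be the union of the countably many sets $E(V\setminus O)$. It is thin by Lemma~\ref{cone}.

Fix $v\notin E$, a parameter $x$, an extreme point $\bar y$ of $M:=M_v(x)$, and $\lambda\in\Lambda_v(x)$. Put $\Theta:=\nabla_xL(x,\cdot,\lambda)$ and $x^*:=\Theta(\bar y)$, and fix an integer $\ell>\sup_K\|\Theta\|$. It suffices to show that $v\in O$ whenever $x\in U$, $\alpha>\mu_v(x)$, and $|J_n^*x^*-a|<\sigma$. Indeed, we may then shrink $U$ and let $\alpha\downarrow\mu_v(x)$, $\sigma\downarrow0$, and $n\to\infty$. Since $\mu_v$ is l.s.c., this gives $x^*\in\partial\mu_v(x)$.

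The compact set $A:=\{y\in M\mid|J_n^*(\Theta(y)-x^*)|\ge\sigma\}$ omits the extreme point $\bar y$. By Milman's converse to the Krein--Milman theorem \cite{Ph}, so does $\cco A$. Choose $w\in V$ with $\la w,y-\bar y\ra\ge2\ell$ on $A$, and put $\gamma:=\min_M\la w,\cdot\ra$. Let $p$ be the support function of the symmetric set
\[
W:=\{u^*\in X^*\mid\|u^*\|\le2\ell,\ |J_n^*u^*|\le\sigma\}.
\]
Take any $t_k\downarrow0$ and $w_k\to w$, set $v_k:=v+t_kw_k$, and define
\[
f_k(d):=\frac{\mu_{v_k}(x+t_kd)-\mu_v(x)}{t_k}-\gamma-\la x^*,d\ra+p(d),\qquad d\in\B_1.
\]
Using a point of $M$ at which $\gamma$ is attained, we get $\limsup_kf_k(0)\le0$. We claim that
\begin{equation}\label{claim}
\liminf_k\ \inf_{\B_1}f_k\ge0.
\end{equation}

Otherwise $f_k(d_k)\le-\eta<0$ along a subsequence. Take $y_k\in M_{v_k}(x+t_kd_k)$ and assume that $y_k\to y$. Since $\mu_{v_k}(x+t_kd_k)\le\mu_v(x)+O(t_k)$, we have
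\[
\limsup_kL(x,y_k,\lambda')+\la v,y\ra\le\mu_v(x)\quad\text{for every }\lambda'\in D.
\]
Hence $y\in M$, and $\Theta(y_k)\to\Theta(y)$ by Lemma~\ref{affine}(i). Now bound $\Phi$ below by $L(\cdot,\cdot,\lambda)$, apply \eqref{taylor}, and use $L(x,y_k,\lambda)+\la v,y_k\ra\ge\mu_v(x)$. This gives
\[
f_k(d_k)\ge\big[\la\Theta(y_k)-x^*,d_k\ra+p(d_k)\big]+\big[\la w,y\ra-\gamma\big]-o(1).
\]
If $y\notin A$, then $\Theta(y_k)-x^*\in W$ for large $k$, and both brackets are nonnegative. If $y\in A$, the first bracket is at least $-2\ell$ and the second is at least $2\ell$. Either case is a contradiction, which proves \eqref{claim}.

Ekeland's principle now gives $d_k\to0$ and $\eta_k\downarrow0$ such that $f_k(d_k)\le f_k(0)$ and $d_k$ minimizes $f_k+\eta_k\|\cdot-d_k\|$ on $\B_1$. The space $X$ is Asplund, so the fuzzy sum rule for an l.s.c.\ and a Lipschitzian function applies \cite[Theorem~2.33]{Mor}. All subgradients of $p$ lie in $W$. We thus obtain $u_k\to x$ and $u_k^*\in\widehat\partial\mu_{v_k}(u_k)$ with
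\[
\limsup_k\mu_{v_k}(u_k)\le\mu_v(x),\qquad\dist(u_k^*-x^*,W)\to0\ \text{ in norm}.
\]
By \eqref{O}, $v_k\in O$ for large $k$. Since $t_k$ and $w_k$ were arbitrary, $w\notin T(v;V\setminus O)$. As $v\notin E$, it follows that $v\in O$.

The last assertion follows from Lemma~\ref{affine}(ii) and the Krein--Milman theorem.
\end{proof}

\section{Exact Calculations of Subdifferentials of Marginal Functions}\label{sec4}

Minimization arguments of the above kind cannot reach all of $S_v(x)$, because nonextreme primal-dual pairs may correspond to saddle-type behavior of $\mu_v$. The next lemma is the substitute. Its assumption concerns each member of a family separately, with no compatibility between the approximations of different members. The induction over skeleta in its proof is the device of Michael's finite-dimensional selection theorem \cite{Mi}.

\begin{lemma}[\bf continuous descent in families]\label{descent}
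For $m\in\mathbb N$ and $\ell,\sigma>0$, there is $R=R(m,\ell,\sigma)>0$ with the following property. Let $P\subset\R^m$ be a compact cube. Let $H\colon\B_{R+1}\times P\to\R$, where $\B_{R+1}\subset\R^n$, be continuous and $\ell$-Lipschitzian in the first variable. Suppose that each $H(\cdot,e)$ is a uniform limit of $C^1$ functions whose gradients have norm at least $\sigma$. Then there is a continuous mapping $\delta\colon P\to\B_R$ such that
\[
H(\delta(e),e)\le H(0,e)-1\quad\text{for all }e\in P.
\]
\end{lemma}

\begin{proof}
Put $r_{-1}:=0$, $r_j:=r_{j-1}+2(\ell r_{j-1}+m+2)/\sigma$ for $0\le j\le m$, and $R:=r_m$. Subtracting $H(0,e)$, we may assume that $H(0,\cdot)=0$.

Triangulate $P$ so finely that $|H(d,e)-H(d,e')|\le1/4$ whenever $e$ and $e'$ lie in one simplex. By the assumption and mollification, each simplex $T$ has a $C^\infty$ function $h_T$ on a neighborhood of $\B_R$ such that, on this neighborhood,
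\[
|\nabla h_T|\ge\sigma/2\qquad\text{and}\qquad|h_T-H(\cdot,e)|\le1/2\ \text{ for all }e\in T.
\]
Let $\eta^T_t$ be the flow of $-\nabla h_T/|\nabla h_T|^2$. It decreases $h_T$ at unit rate and has speed at most $2/\sigma$.

We construct a continuous $\delta$ on the $j$-skeleton, for $j=0,\dots,m$, so that
\begin{equation}\label{ind}
|\delta(e)|\le r_j,\qquad H(\delta(e),e)\le j-m-1.
\end{equation}
Let $T$ be a $j$-simplex. Extend $\delta$ from its boundary to a continuous mapping $\delta_0\colon T\to\B_{r_{j-1}}$, which is possible because the ball is convex. For $j=0$, put $\delta_0:=0$. Define
\[
\tau(e):=\max\big\{0,\ h_T(\delta_0(e))-(j-m-\tfrac32)\big\},\qquad\delta(e):=\eta^T_{\tau(e)}(\delta_0(e)).
\]
We have $\tau\le\ell r_{j-1}+m+2$. So the trajectory exists up to time $\tau(e)$ and stays in $\B_{r_j}$. By \eqref{ind} for $j-1$, the function $\tau$ vanishes on the boundary of $T$, and the earlier values of $\delta$ are unchanged. Finally, $h_T(\delta(e))\le j-m-\frac32$ on $T$, which gives \eqref{ind}. The case $j=m$ is the assertion.
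\end{proof}

\begin{theorem}[\bf exact multiplier formulas]\label{main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{description}
\item[(i)] There is a thin set $E\subset V$ such that, for every $v\notin E$ and every $x\in X$ satisfying {\rm(Q)},
\begin{equation}\label{mainf}
\dP\mu_v(x)=S_v(x),\qquad\dC\mu_v(x)=\cco S_v(x).
\end{equation}
\item[(ii)] Fix any $v\in V$. There is a thin set $E'\subset Z$ such that, for every $z\notin E'$, formulas \eqref{mainf} hold for the problem with $g+z$ in place of $g$, at every $x$ where this problem satisfies {\rm(Q)}.
\end{description}
\end{theorem}

\begin{proof}
(i) For each test, let $F$ be the set of tilts $v$ such that $\mu_v$ avoids it. Let $E$ be the union of the countably many sets $E(F)$. It is thin by Lemma~\ref{cone}. Fix $v\notin E$ and $x$ satisfying (Q). Write $M$ and $\Lambda$ for the solution sets, and put $\Theta(y,\lambda):=\nabla_xL(x,y,\lambda)$. By Proposition~\ref{up} and Lemma~\ref{pers}(ii), it suffices to prove that $S_v(x)\subset\dP\mu_v(x)$.

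Suppose that $x^*:=\Theta(\bar y,\bar\lambda)\notin\dP\mu_v(x)$ for some $(\bar y,\bar\lambda)\in M\times\Lambda$. Lemma~\ref{pers}(i) gives a test $(U,n,a,\sigma)$ with $x\in U$ and $|J^*x^*-a|<\sigma$, where $J:=J_n$, whose set $F$ contains $v$. Since $v\notin E$, we have $T(v;F)=V$.

{\em Step 1: passage to directional derivatives.} Given $w\in V$, choose $t_k\downarrow0$ and $w_k\to w$ with $v+t_kw_k\in F$. Choose smooth functions $h_k$ that satisfy \eqref{avoid} and $|h_k-\mu_{v+t_kw_k}|\le t_k^2$ on $U$. On any ball of $\R^n$ and for large $k$, the functions
\[
d\mapsto\frac{h_k(x+t_kJd)-\mu_v(x)}{t_k}-\la x^*,Jd\ra
\]
are $C^1$, and their gradients have norm at least $\sigma$. The difference quotients of the optimal value are equi-Lipschitzian and converge pointwise by Proposition~\ref{up}(i). Hence the displayed functions converge, uniformly on the ball, to
\begin{equation}\label{blow}
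d\mapsto\mu'(Jd,w,0)-\la x^*,Jd\ra.
\end{equation}

{\em Step 2: a finite-dimensional family of tilts.} Fix $\ell>\sup_{M\times\Lambda}|J^*(\Theta-x^*)|$, and let $R:=R(n,\ell,\sigma)$. By Lemma~\ref{affine}(ii), the mapping $b(y):=J^*(\Theta(y,\bar\lambda)-x^*)$ is affine and continuous on $M$, and $b(\bar y)=0$. Every continuous affine function on $M$ is a uniform limit of functions $\la w,\cdot\ra+{\rm const}$ with $w\in V$; see \cite[Proposition~4.5]{Ph}. So there are $w^1,\dots,w^n\in V$ such that
\[
\tilde b(y):=\big(\la w^i,y-\bar y\ra\big)_{i=1}^n\quad\text{satisfies}\quad|b-\tilde b|\le\frac1{2R}\ \text{ on }M.
\]
For $d,e\in\R^n$, define
\[
H(d,e):=\min_{y\in M}\ \max_{\lambda\in\Lambda}\big\{\la\Theta(y,\lambda)-x^*,Jd\ra-\la\tilde b(y),e\ra\big\}.
\]
This function is continuous and $\ell$-Lipschitzian in $d$. By \eqref{gol}, $H(\cdot,e)$ differs by a constant from the function \eqref{blow} with $w=-\sum_ie_iw^i$. Taking $y=\bar y$ for the first inequality and $\lambda=\bar\lambda$ for the second, we obtain
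\begin{equation}\label{rolle}
H(0,e)\le0,\qquad H(e,e)\ge\min_{y\in M}\la b(y)-\tilde b(y),e\ra\ge-\tfrac12\quad\text{for }|e|\le R.
\end{equation}

{\em Step 3: a fixed point.} By Step 1, Lemma~\ref{descent} applies to $H$ with $P=[-R,R]^n$. The resulting mapping $\delta\colon P\to\B_R\subset P$ has a fixed point $e$ by Brouwer's theorem. Then $|e|\le R$ and $H(e,e)\le H(0,e)-1\le-1$, contrary to \eqref{rolle}. This proves (i).

(ii) Define the sets $F\subset Z$ and $E'$ in the same way. Fix $z\notin E'$ and absorb it into $g$. Step 1 is unchanged, with directions in $Z$ instead of $V$. In Step 2, use
\[
H(d,e):=-\min_{y\in M}\ \max_{\lambda\in\Lambda}\big\{\la\Theta(y,\lambda)-x^*,Jd\ra-\la\lambda-\bar\lambda,\nabla_xg(x,\bar y)Je\ra\big\}.
\]
Up to sign and an additive constant, $H(d,e)$ is $\mu'(Jd,0,-\nabla_xg(x,\bar y)Je)-\la x^*,Jd\ra$. Thus Lemma~\ref{descent} applies. The choice $\lambda=\bar\lambda$ gives $H(0,e)\le0$. For $d=e$ and $y=\bar y$, the expression in braces vanishes for all $\lambda$, so $H(e,e)\ge0$. Step 3 again gives a contradiction.
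\end{proof}

\begin{remark}[\bf unbounded decision sets]
Suppose that $K$ is only closed and convex, and that (A1) and (A2) hold on each nonempty $K\cap\B_j$, $j\in\mathbb N$. Theorem~\ref{main} then remains true at those $x$ satisfying (Q) near which the solution sets are nonempty and uniformly bounded. Indeed, take the union of the exceptional sets of all truncations. For large $j$, truncation leaves $\mu_v$ unchanged near $x$. By convexity, it also leaves the saddle points at $x$ unchanged.
\end{remark}

The descent lemma also applies to nonsmooth costs and abstract constraint mappings, as considered in \cite{HLM,MNY}. Here the exceptional set is small only in the sense of category. The choice of this set follows the proof of Fort's theorem \cite{Fo}. When the tilt is treated as an additional variable, related identities with convex hulls were proved by Rockafellar \cite{Ro}.

\begin{theorem}[\bf nonsmooth data]\label{nonsmooth}
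Let $\dim X<\infty$, and let $K\subset\R^m$ be compact and convex. Let $\Phi\colon X\times\R^m\to(-\infty,\infty]$ be any l.s.c.\ function that is convex in $y$ and infinite for $y\notin K$. Put $\mu_v(x):=\min_y\{\Phi(x,y)+\la v,y\ra\}$, with solution set $M_v(x)$, and
\[
\Sigma_v(x):=\big\{x^*\;\big|\;(x^*,-v)\in\partial\Phi(x,y)\text{ for some }y\in M_v(x)\big\}.
\]
Assume that $(x,v)\mapsto\mu_v(x)$ is finite and locally Lipschitzian. Then, for all $v$ outside a meager set and all $x\in X$,
\[
\partial\mu_v(x)\subset\Sigma_v(x)\subset\dP\mu_v(x),\qquad\dC\mu_v(x)={\rm co}\,\Sigma_v(x).
\]
\end{theorem}

The assumptions hold for $\Phi=\ph+\delta_{\gph G}$ if $\ph$ is locally Lipschitzian and convex in $y$, and $G$ is locally Lipschitzian with nonempty closed convex values in $K$.

\begin{proof}
The first inclusion is \cite[Theorem~10.13]{RW}. Since $\dC\mu_v={\rm co}\,\partial\mu_v$, only the second inclusion needs proof. Define the sets $F$ as in Theorem~\ref{main}. They are closed, because $\mu_v(x)$ is continuous in $v$ uniformly in $x$. We exclude the meager union of their boundaries.

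Let $v$ be a remaining tilt, and suppose that $x^*\in\Sigma_v(x)\setminus\dP\mu_v(x)$, with associated solution $y$. There is a test with $x\in U$, $|J^*x^*-a|<\sigma$, and $v\in{\rm int}\,F$, where $J:=J_n$. These conditions are open. After a small change of $(x,y,x^*,v)$, we may therefore assume that $(x^*,-v)\in\widehat\partial\Phi(x,y)$. By convexity, we still have $y\in M_v(x)$.

Choose a cube $P=v+[-r,r]^m\subset F$ with $r>0$. For small $t>0$, Lemma~\ref{descent} applies to
\[
H(d,w):=t^{-1}\mu_w(x+tJd)-\la x^*,Jd\ra,\qquad w\in P,
\]
with $R$ independent of $t$. Let $\delta$ be the mapping it provides. The multifunction
\[
(w,y')\mapsto\mathop{\rm argmax}_{P}\la\cdot,y'-y\ra\ \times\ M_w\big(x+tJ\delta(w)\big)
\]
on $P\times K$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(w,y_t)$. Put $x_t:=x+tJ\delta(w)$. Then $\la w-v,y_t-y\ra\ge r|y_t-y|$ and
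\[
\Phi(x_t,y_t)+\la w,y_t\ra=\mu_w(x_t)\le\Phi(x,y)+\la w,y\ra+\la x^*,x_t-x\ra-t.
\]
Consequently,
\[
\Phi(x_t,y_t)-\Phi(x,y)+\la v,y_t-y\ra-\la x^*,x_t-x\ra\le-t-r|y_t-y|.
\]
The left-hand side is at least $\mu_v(x_t)-\mu_v(x)-\la x^*,x_t-x\ra$, which is $O(t)$. Hence $|y_t-y|=O(t)$. The regular subgradient inequality now bounds the left-hand side below by $-o(t)$. This is a contradiction as $t\downarrow0$.
\end{proof}

The following examples show the limits of these results.

\begin{example}[\bf other subdifferentials cannot replace $\dP$]\label{ex1}
Let $K=D=[-1,1]$ and $L=x_1y+x_2\lambda$, so that $\mu_v(x)=|x_2|-|x_1+v|$. For every $v$, at $x=(-v,0)$ we have
\[
S_v(x)=[-1,1]^2,\qquad\widehat\partial\mu_v(x)=\emptyset,\qquad\partial\mu_v(x)=\{-1,1\}\times[-1,1].
\]
Adding $-\partial(-\mu_v)(x)$ gives only the boundary of the square. Thus no tilt restores the regular subdifferential formula of \cite[Theorem~4.1]{HLM} at all parameters, and the restriction to extreme points in Theorem~\ref{low} is needed.

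Next take $L=x_1y+x_2\lambda+x_3y\lambda$. A tilt merely translates $x_1$, so \eqref{mainf} holds for every $v$. It gives
\[
\dP\mu_v(-v,0,0)=\big\{(y,\lambda,y\lambda)\;\big|\;|y|\le1,\ |\lambda|\le1\big\}.
\]
This is a piece of a hyperbolic paraboloid, whereas the Clarke subdifferential is a solid tetrahedron.
\end{example}

\begin{example}[\bf sharpness of the exceptional set]\label{ex2}
Let $\Gamma$ be any nonempty compact subset of a Lipschitz hypersurface in $\R^m$. We construct a finite-dimensional problem, satisfying (A1), (A2), and (Q) everywhere, for which both formulas in \eqref{mainf} fail for every $v\in\Gamma$. After a linear change of coordinates, no two points of $\Gamma$ differ by a vector with all coordinates positive.

We first find a $C^1$ mapping $a\colon\R^{2m}\to\R^m$ with
\[
\Gamma\subset a(\R^{2m})\subset\Gamma+\R^m_+.
\]
Interleaving digits maps the square of the ternary Cantor set onto $[0,1]$ with H\"older exponent $\beta=\log4/\log3>1$. Hence some compact $C_0\subset\R^{2m}$ admits a $\beta$-H\"older mapping onto $\Gamma$. Whitney's theorem extends it to a $C^{1,\beta-1}$ mapping $a_0$ whose derivative vanishes on $C_0$. Let $\Delta$ be the regularized distance to $C_0$; see \cite[Chapter~VI]{St} for both tools. Then $\dist(a_0,\Gamma)\le c\Delta^\beta$ for some $c$, and $a:=a_0+c\Delta^\beta(1,\dots,1)$ has the required properties.

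Now let $x=(s,u)\in\R\times\R^{2m}$, $K=\{y\ge0\mid\sum_iy_i\le1\}$, $D=[0,1]$, and
\[
L=s\Big(1-\sum_iy_i\Big)-\la a(u),y\ra+\lambda s.
\]
Then
\[
\mu_v(s,u)=\max\{s,0\}+\min\Big\{s,\ \min_i\big(v_i-a_i(u)\big)\Big\}.
\]
If $v\in\Gamma$, the inner minimum is nonpositive for all $u$. So the first coordinate of every Clarke subgradient of $\mu_v$ lies in $[0,1]$. However, at $(0,u)$ with $a(u)=v$, the pair $(y,\lambda)=(0,1)$ is a saddle point with $\nabla_sL=2$.
\end{example}

\begin{example}[\bf convexity is needed]\label{ex3}
This is a variant of an example of Gauvin and Tolle \cite{GT}. For $y\in[-1,1]$, let
\[
\Phi(x,y)=x_2y+\max\{x_1+2y^2,\ -x_1-y^2\}.
\]
For any $v$, the unique solution at $\bar x=(0,-v)$ is $y=0$. The second branch is stationary there and has $x$-gradient $(-1,0)$. So this vector comes from a KKT multiplier and belongs to $\Sigma_v(\bar x)$.

Decreasing $x_1$ by $3t$ and increasing $y^2$ by $2t$ raises both branches by $t$, and does not increase $-|x_2+v|\,|y|$. Hence $\mu_v(x_1-3t,x_2)\le\mu_v(x)+t$ for $x$ near $\bar x$ and small $t>0$. Every Clarke subgradient at $\bar x$ thus has first coordinate at least $-1/3$. Without convexity, the KKT formula can therefore be inexact at some parameter for every tilt.
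\end{example}

\begin{example}[\bf category cannot be replaced by measure in Theorem~\ref{nonsmooth}]\label{ex4}
Let $C_0\subset[0,1]$ be a Cantor set of positive measure, with bounded gaps $(a_j-r_j,a_j+r_j)$. Take a $C^\infty$ function $\chi$ supported in $(-1,1)$ with $\chi(0)>0$ and $|\chi''|\le1$. On $\R\times[-1,2]$, put
\[
\Phi(x,y)=y^2+\sum_jr_j^2\,\chi\Big(\frac{y-a_j}{r_j}\Big)\sin\frac{x}{r_j^2}.
\]
This function is Lipschitzian and strongly convex in $y$. For $c\in C_0$ and $v=-2c$, the solution is always $c$, and $\mu_v$ is constant. On the other hand, $\nabla\Phi(0,a_j)=(\chi(0),2a_j)$, and the points $a_j$ accumulate at $c$. Hence $\chi(0)\in\Sigma_v(0)\setminus\dC\mu_v(0)$.
\end{example}

\section{Applications to Variational Calculus}\label{sec5}

Upper estimates give sufficient conditions for regularity of a marginal function. Exact formulas make these conditions necessary.

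\begin{corollary}[\bf regularity and Lipschitz moduli]
Let $v$ and $x$ be as in Theorem~{\rm\ref{main}(i)}. Then $\mu_v$ is Clarke regular at $x$ if and only if the set $\{\nabla_xL(x,y,\lambda)\mid\lambda\in\Lambda_v(x)\}$ is the same for all $y\in M_v(x)$. If $\dim X<\infty$, the Lipschitz modulus of $\mu_v$ at $x$ equals $\sup\{\|x^*\|\mid x^*\in S_v(x)\}$, and $\mu_v$ is strictly differentiable at $x$ if and only if $S_v(x)$ is a singleton.
\end{corollary}

\begin{proof}
The sets in question are convex and compact. By \eqref{gol}, the directional derivative of $\mu_v$ is the minimum of their support functions. By \eqref{mainf}, $\mu_v^\circ(x;\cdot)$ is the supremum of the same functions. This proves the first assertion. In finite dimensions, the Lipschitz modulus is the largest norm of a Clarke subgradient, and strict differentiability means that there is only one such subgradient.
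\end{proof}

For linear programs with a fixed matrix, the limiting subdifferential can also be calculated exactly.

\begin{corollary}[\bf limiting subgradients in linear programming]
Let $X^*$ be norm separable, let $K\subset\R^m$ be a polytope, and let $b\colon X\to\R^q$ and $c\colon X\to\R^m$ be $C^1$. Given a matrix $A$, put
\[
\mu_v(x)=\inf\{\la c(x)+v,y\ra\mid y\in K,\ Ay\le b(x)\}.
\]
For all $v$ outside a thin set and all $x$ satisfying Slater's condition,
\[
\partial\mu_v(x)=\big\{\nabla c(x)^*y-\nabla b(x)^*\lambda\;\big|\;y\text{ is an optimal vertex},\ \lambda\in\Lambda_v(x)\big\}.
\]
\end{corollary}

\begin{proof}
The inclusion ``$\supset$'' is Theorem~\ref{low}. Conversely, let $x_k\to x$ and $x_k^*\to x^*$ with $x_k^*\in\widehat\partial\mu_v(x_k)$. Choose optimal vertices $y_k$ at $x_k$. By \eqref{gol} and separation, $x_k^*=\nabla_xL(x_k,y_k,\lambda_k)$ for some $\lambda_k\in\Lambda_v(x_k)$. By Steps 1 and 2 in the proof of Proposition~\ref{up}, a subsequence of $(y_k,\lambda_k)$ converges to a saddle point $(y,\lambda)$, and $x^*=\nabla_xL(x,y,\lambda)$. We may assume that the same $m$ linearly independent constraints are active at all $y_k$. They remain active at $y$, so $y$ is a vertex.
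\end{proof}

For piecewise affine convex functions, Tian and So \cite{TS} characterize equality in Clarke's difference rule. They also show that it is NP-hard to decide whether a point with $0\in\partial f_1(x)-\partial f_2(x)$ is Clarke stationary for $f_1-f_2$. By the next result, the two notions agree after almost every shift.

\begin{corollary}[\bf difference rule]
Let $f_1,f_2\colon\R^n\to\R$ be convex. For all $v$ outside a thin set and all $x\in\R^n$, the function $f:=f_1-f_2(\cdot+v)$ satisfies
\[
\dP f(x)=\dC f(x)=\partial f_1(x)-\partial f_2(x+v).
\]
\end{corollary}

\begin{proof}
Fix $R\in\mathbb N$ and a Lipschitz constant $\ell$ of $f_1$ and $f_2$ on $\B_{2R}$. Take $K:=\B_\ell$, $g(x,y):=(x,1)$, and
\begin{gather*}
\ph(x,y):=\la y,x\ra-\min_{\B_{2R}}\big(f_2+\la y,\cdot\ra\big),\\
D:=\Big\{(\lambda,\alpha)\;\Big|\;|\lambda|\le\ell,\ f_1(0)-4R\ell\le\alpha\le\min_{\B_{2R}}\big(f_1-\la\lambda,\cdot\ra\big)\Big\}.
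\end{gather*}
For $|x|,|v|<R$, we have $\mu_v(x)=f(x)$ and $M_v(x)=-\partial f_2(x+v)$. The optimal $\lambda$ form the set $\partial f_1(x)$, and $\nabla_xL=y+\lambda$. Apply Theorem~\ref{main}(i) for each $R$.
\end{proof}

\section{Bilevel Programming with a Convex Lower Level}\label{sec6}

Let $X$ and $Y$ be finite-dimensional, and let $\psi$ be $C^1$. Consider the optimistic bilevel program
\[
\text{minimize }\psi(x,y)\ \text{ subject to }\ y\in M_v(x),
\]
with lower level \eqref{model}. Extend $\Phi$ by $\infty$ for $y\notin K$. We use {\em partial calmness} with modulus $\kappa>0$ in its exact penalty form (cf.\ \cite[Lemma~6.3]{HLM}): the pair $(\bar x,\bar y)$ locally minimizes
\[
\psi(x,y)+\kappa\big(\Phi(x,y)+\la v,y\ra-\mu_v(x)\big).
\]

\begin{corollary}[\bf optimality conditions and their exactness]
Let $\bar y\in M_v(\bar x)$, let {\rm(Q)} hold at $\bar x$, and let $\kappa>0$. Put $\Xi:=\kappa^{-1}\nabla\psi(\bar x,\bar y)+\partial\Phi(\bar x,\bar y)$, and consider the condition
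\begin{equation}\label{noc}
\big(\nabla_xL(\bar x,y,\lambda),-v\big)\in\Xi\quad\text{for some }y\in M_v(\bar x),\ \lambda\in\Lambda_v(\bar x).
\end{equation}
\begin{description}
\item[(i)] Partial calmness at $(\bar x,\bar y)$ with modulus $\kappa$ implies \eqref{noc}.
\item[(ii)] Let $v$ lie outside the thin set of Theorem~{\rm\ref{main}(i)}, which does not depend on $\psi$. Then \eqref{noc} holds if and only if every smoothing $\{h_k\}$ of $\mu_v$ admits points $x_k\to\bar x$ with $\dist\big((\nabla h_k(x_k),-v),\Xi\big)\to0$.
\end{description}
\end{corollary}

\begin{proof}
(i) Fermat's rule and the limiting sum rule give $x^*\in-\partial(-\mu_v)(\bar x)$ with $(x^*,-v)\in\Xi$. Lemma~\ref{pers}(ii) and Proposition~\ref{up}(ii) show that $x^*\in S_v(\bar x)$.

(ii) The ``only if'' part is Theorem~\ref{main}(i). For the converse, use the smoothing from Proposition~\ref{up}(ii) and the closedness of $\Xi$.
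\end{proof}

Unlike \cite[Theorem~6.6]{HLM}, which allows nonconvex lower levels in Asplund spaces, assertion (i) does not assume that $\widehat\partial\mu_v(\bar x)\ne\emptyset$. It uses only upper estimates, and related estimates without convex hulls were obtained by Guo, Ye, and Zhang \cite{GYZ}. Assertion (ii) rests on the new lower estimate. It shows that, for almost every tilt, no smoothing of the lower-level value function has limiting gradients that exclude a point satisfying \eqref{noc}.

\section{Conclusions}\label{sec7}

For convex programs satisfying (A1) and (A2), one tilt outside a thin set makes the multiplier formula exact at every qualified parameter, including those with nonunique primal and dual solutions. The formula calculates the persistent subdifferential, and its closed convex hull is the Clarke subdifferential. The examples show that the exceptional set can contain any compact piece of a Lipschitz hypersurface, that convexity is needed, and that for merely Lipschitzian parameter dependence the exceptional set can have positive measure.

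Two questions remain open here. For general convex programs, the limiting subdifferential is only enclosed between the sets of Theorem~\ref{low} and Proposition~\ref{up}. Without (Q), we have a lower estimate but no exact formula; such a formula would require a singular counterpart of persistent subgradients.

\begin{thebibliography}{99}\small
\bibitem{BY} K. Bai and J. J. Ye, Directional subdifferential of the value function, arXiv:2211.12597.
\bibitem{BPT} J. Bolte, E. Pauwels, and C. Traor\'e, The adjoint state method for parametric definable optimization without smoothness or uniqueness, arXiv:2603.26503.
\bibitem{BS} J. F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization Problems}, Springer, 2000.
\bibitem{Cl} F. H. Clarke, {\em Optimization and Nonsmooth Analysis}, Wiley, 1983.
\bibitem{Fan} K. Fan, Minimax theorems, {\em Proc. Nat. Acad. Sci. USA} 39 (1953), 42--47.
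\bibitem{Fo} M. K. Fort, Points of continuity of semi-continuous functions, {\em Publ. Math. Debrecen} 2 (1951), 100--102.
\bibitem{GD} J. Gauvin and F. Dubeau, Differential properties of the marginal function in mathematical programming, {\em Math. Program. Study} 19 (1982), 101--119.
\bibitem{GT} J. Gauvin and J. W. Tolle, Differential stability in nonlinear programming, {\em SIAM J. Control Optim.} 15 (1977), 294--311.
\bibitem{Gol} E. G. Gol'shtein, {\em Theory of Convex Programming}, American Mathematical Society, 1972.
\bibitem{GYZ} L. Guo, J. J. Ye, and J. Zhang, Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs, {\em Math. Oper. Res.} 49 (2024), 536--556.
\bibitem{HLM} L. P. Hai, F. Lara, and B. S. Mordukhovich, Regular subgradients of marginal functions with applications to calculus and bilevel programming, arXiv:2405.20737.
\bibitem{MY} W. Mao and J. J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241.
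\bibitem{Mi} E. Michael, Continuous selections II, {\em Ann. of Math.} 64 (1956), 562--580.
\bibitem{MS} P. Milgrom and I. Segal, Envelope theorems for arbitrary choice sets, {\em Econometrica} 70 (2002), 583--601.
\bibitem{Mor} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation I}, Springer, 2006.
\bibitem{MNY} B. S. Mordukhovich, N. M. Nam, and N. D. Yen, Subgradients of marginal functions in parametric mathematical programming, {\em Math. Program.} 116 (2009), 369--396.
\bibitem{Ph} R. R. Phelps, {\em Lectures on Choquet's Theorem}, 2nd ed., Springer, 2001.
\bibitem{RDA} M. S. Ramadan, P. Dinenis, and M. Anitescu, Control and estimation co-design via envelope-theorem gradients, arXiv:2609.36090.
\bibitem{Ro} R. T. Rockafellar, Equivalent subgradient versions of Hamiltonian and Euler--Lagrange equations in variational analysis, {\em SIAM J. Control Optim.} 34 (1996), 1300--1314.
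\bibitem{RW} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis}, Springer, 1998.
\bibitem{St} E. M. Stein, {\em Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{TS} L. Tian and A. M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.
\bibitem{Vi} N. Vichery, Homological differential calculus, arXiv:1310.4845.
\bibitem{Wa} J. Warga, Fat homeomorphisms and unbounded derivate containers, {\em J. Math. Anal. Appl.} 81 (1981), 545--560.
\bibitem{Za} L. Zaj\'{\i}\v{c}ek, On the points of multiplicity of monotone operators, {\em Comment. Math. Univ. Carolin.} 19 (1978), 179--189.
\end{thebibliography}
\end{document}
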